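# Testing Monotonicity with $O(\sqrt n/\epsilon)$ Queries, and a Lower Bound Tight up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an adaptive tester for monotonicity of functions $f:\{0,1\}^n\to\{0,1\}$ that never rejects a monotone function and makes $O(\sqrt n/\epsilon)$ queries. The bound holds for every $\epsilon$ and hides no logarithmic factor. For the range $\{0,\dots,b\}$ it becomes $O(b\sqrt n/\epsilon)$.

We also prove a lower bound that matches up to a constant factor, even for adaptive testers with two-sided error. For every fixed $\eta>0$, the query complexity is $\Theta(b\sqrt n/\epsilon)$ whenever $b\le n^{1/2-\eta}$ and $2^{-\sqrt n/2}\le\epsilon\le n^{-\eta}$.

## 1. Introduction

This paper determines, for a wide range of parameters, how many queries are needed to test monotonicity. Order $\{0,1\}^n$ coordinatewise, and call $f$ *monotone* if $x\preceq y$ implies $f(x)\le f(y)$. Let $\epsilon_{\rm M}(f)$ be the smallest fraction of its values that must be changed to make $f$ monotone. A *tester* gets $\epsilon$ and oracle access to $f$. With probability at least $2/3$, it must accept if $f$ is monotone and reject if $\epsilon_{\rm M}(f)>\epsilon$. It is *one-sided* if it never rejects a monotone function.

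### 1.1. Perspective

Call an edge $x\prec y$ of the cube *violated* if $f(x)>f(y)$, and let $\delta_{\rm M}(f)$ be the fraction of violated edges. Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky [11] proved that $\delta_{\rm M}(f)\ge\epsilon_{\rm M}(f)/n$ for Boolean $f$. This gave a tester with $O(n/\epsilon)$ queries, and they asked whether the dependence on $n$ can be lowered.

After progress in [6, 9], Khot, Minzer and Safra [13] reached $\tilde O(\sqrt n/\epsilon^2)$. These improvements lose the linear dependence on $1/\epsilon$. Such a loss is unavoidable for testers that only compare independently drawn pairs [4]. At $\epsilon=n^{-1/2}$, the bound of [13] is no better than the bound $O(n^{3/2})$ of [11]. We show that the answer there is $\Theta(n)$.

### 1.2. The test

A *step* does nothing with probability $63/64$, and otherwise flips a uniformly chosen coordinate. A *walk* is a sequence of independent steps. Our test uses a procedure $\mathrm{Search}(x,t,d)$, given in Section 3.2, which looks for a violated edge by means of $t$-step walks from $x$. Powers of two include $1$.

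**Algorithm 1.** Do the following, halting and rejecting as soon as a violated edge is found.

1. Examine $\lceil\sqrt n\rceil$ independent uniform edges.
2. For each power of two $d\le n$, perform $\lceil\sqrt d\rceil$ independent *trials*. A trial picks a uniform $x$ and goes over the powers of two $t\le n/d$.
   - For the largest $t$, it calls $\mathrm{Search}(x,t,d)$.
   - For every other $t$, it takes two independent $2t$-step walks from $x$. It calls $\mathrm{Search}(x,t,d)$ if both end at points whose value differs from $f(x)$.

Accept if no violated edge is found.

**Theorem 1.** *For all $n$ and $\epsilon$, monotonicity of $f:\{0,1\}^n\to\{0,1\}$ has a one-sided tester that makes $O(\sqrt n/\epsilon)$ queries.*

The tester repeats Algorithm 1, which does not need to know $\epsilon$. Theorem 1 follows from the next statement.

**Theorem 2.** *For every $f:\{0,1\}^n\to\{0,1\}$, Algorithm 1 makes $O(\sqrt n)$ queries in expectation and finds a violated edge with probability $\Omega(\epsilon_{\rm M}(f))$.*

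### 1.3. Other ranges

For the range $\{0,\dots,b\}$, the bound $O(bn/\epsilon)$ of [11] has been improved to $O(n/\epsilon)$ [5] and to $\tilde O(b\sqrt n/\epsilon^2)$ [2].

**Theorem 3.** *For all $n,b$ and $\epsilon$, monotonicity of $f:\{0,1\}^n\to\{0,\dots,b\}$ has a one-sided tester that makes $O(b\sqrt n/\epsilon)$ queries.*

### 1.4. A matching lower bound

**Theorem 4.** *For every $\eta\in(0,1/2)$ there is $c_\eta>0$ such that the following holds for all large $n$. Let $1\le b\le n^{1/2-\eta}$ and $2^{-\sqrt n/2}\le\epsilon\le n^{-\eta}$. Then every tester for monotonicity of $f:\{0,1\}^n\to\{0,\dots,b\}$ makes at least $c_\eta\, b\sqrt n/\epsilon$ queries, even if it is adaptive and has two-sided error.*

In this range Theorems 1 and 3 are therefore optimal in all parameters at once. In particular, $\sqrt n$ cannot be replaced by any $o(\sqrt n)$ function in Theorem 1 or Theorem 2.

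**Previous lower bounds.** For adaptive testers of Boolean functions at constant distance, Chen, Chen, Cui, Pires and Stockwell [8] proved $\Omega(n^{1/2-c})$ for every $c>0$, improving on [1, 10]. Minzer [16] deduced $n^{1/2-o(1)}$ at an absolute constant distance. For larger ranges, $\Omega(\min(n,b^2))$ is proved in [3]. The bound $\Omega(\min(n,b\sqrt n))$ of [2] applies only to nonadaptive one-sided testers.

### 1.5. Techniques

The analysis of [13] chooses one walk length for the whole function, short enough that nearly all points keep their value. This costs a factor of $1/\epsilon$. We let each point have its own length $t$, and spend about $n/t$ queries on it. Two further ideas remove the logarithms. Requiring *two* walks to change the value makes the costs of the different lengths summable. Also, our bisection procedure stops after a constant expected number of queries, unless violations are easy to find anyway.

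The lower bound uses random affine functions in place of the random DNFs of earlier constructions. The main difficulty is that naming the affine function responsible for a query takes $\log n$ bits, while the answer gives only one bit. A direct union bound would lose this factor. We place the informative points on a random antichain, and show that $O(1)$ bits per query then suffice.

### 1.6. Related work

Undirected walks followed by binary search were used by Chakrabarty and Seshadhri [7], who obtained $I(f)\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ queries, where $I(f)$ is the total influence. Binary search also appears in [1]. From [13] we take the isoperimetric inequality, the idea of persistence under walks, and the use of random edges to dispose of large influence. Lemma 7 is a standard square-function estimate, and Lemma 9 uses the stopping argument of Hoffmann-Jørgensen [12].

In the lower bound, the rule that distinguishes zero, one and several active objects comes from the use of Talagrand's random DNFs [18] in [1, 10]. Comparing constant labels with labels that depend on one secret coordinate is from [8]. Stacking instances in consecutive slabs follows [2]. The proof of Lemma 13 adapts Littlestone's Winnow algorithm [15].

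### 1.7. An open problem

Theorem 4 does not cover constant $\epsilon$. Is Theorem 1 optimal up to a constant factor there too?

### Organization

Section 2 collects the tools we use. Section 3 proves Theorem 2, Section 4 derives Theorems 1 and 3, and Section 5 proves Theorem 4.

## 2. Preliminaries

Logarithms are to base 2. We write $|x|$ for the Hamming weight of $x$, and $x^i$ for $x$ with coordinate $i$ flipped. For Boolean $f$, expand $F=2f-1$ in the basis $\chi_S(x)=\prod_{i\in S}(2x_i-1)$. The total influence is
$$I(f)=\mathrm E_x|\{i:f(x)\ne f(x^i)\}|=\sum_S|S|\hat F(S)^2 .$$
We have $\sum_i\hat F(\{i\})=I(f)-2n\delta_{\rm M}(f)$. By Cauchy–Schwarz and Parseval,
$$I(f)\le\sqrt n+2n\,\delta_{\rm M}(f).\tag{1}$$

The following inequality is due to Khot, Minzer and Safra [13]. The form without a logarithmic loss is due to Pallavoor, Raskhodnikova and Waingarten [17, Theorem 2.9].

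**Theorem 5.** *Let $f$ be Boolean. Assign each violated edge to one of its endpoints in any way, and let $\deg(x)$ count the edges assigned to $x$. Then $\mathrm E_x\sqrt{\deg(x)}=\Omega(\epsilon_{\rm M}(f))$.*

**Fact 6.** *Let $\phi$ be a symmetric $[0,1]$-valued function of i.i.d. variables $u_1,\dots,u_t$. For $B\subseteq[t]$, put $\phi_B=\mathrm E[\phi\mid (u_k)_{k\in B}]-\mathrm E\phi$ and $\rho=|B|/t$. Then*
$$\mathrm E\,\phi_B^2\le\frac\rho4,\qquad \mathrm E\Big(\phi_B-\sum_{k\in B}\phi_{\{k\}}\Big)^2\le\frac{\rho^2}4 .$$

**Proof.** In the orthogonal (Hoeffding) decomposition of $\phi$, the function $\phi_B$ is the sum of the components indexed by nonempty subsets of $B$. By symmetry, all components indexed by $r$-sets have the same norm. At most a $\rho^r$ fraction of the $r$-sets lie in $B$, and $\mathrm{Var}\,\phi\le1/4$. ∎

We also use the Mecke formula [14, Chapter 4]. If $\Pi$ is a Poisson process with diffuse $\sigma$-finite intensity $\nu$, then for nonnegative measurable functions,
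$$\mathrm E\sum_{L\in\Pi}\psi(L,\Pi\setminus\{L\})=\int\mathrm E\,\psi(L,\Pi)\,d\nu(L),\qquad
\mathrm E\sum_{\substack{L_1,\dots,L_r\in\Pi\\ \text{distinct}}}\ \prod_i\psi_i(L_i)=\prod_i\int\psi_i\,d\nu.\tag{2}$$
Independent random marks may be treated as part of the points.

## 3. Proof of Theorem 2

Let $N_t(x)$ be the probability that a $t$-step walk from $x$ ends at a point whose value differs from $f(x)$.

**Lemma 7.** $\displaystyle\sum_{t=1,2,4,\dots}\frac nt\,\mathrm E_x\big[N_t(x)^2\big]\le I(f)$.

**Lemma 8.** *For every power of two $t\le n$, the procedure $\mathrm{Search}(x,t,d)$ makes $O(n/(td)+\log^4(2t))$ queries. Suppose that $N_t(x)\le1/8$, and that at least $d$ violated edges $\{x,y\}$ have $N_t(y)\le1/8$. Then it finds a violated edge with probability $\Omega(1)$.*

We first derive the theorem from these lemmas.

**The number of queries.** In a trial with parameter $d$, the largest $t$ has $n/(td)<2$. Every other $t$ leads to a call with probability $N_{2t}(x)^2$. By Lemmas 7 and 8, the expected cost of the trial is
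$$O\big(I(f)/d+\log^5(2n/d)\big).$$
Multiplying by $\lceil\sqrt d\rceil$ and summing over powers of two $d\le n$ gives $O(I(f)+\sqrt n)$.

Write $\delta=\delta_{\rm M}(f)$. Step 2 is reached with probability at most $e^{-\sqrt n\delta}$. By (1), the expected total is $O(\sqrt n+n\delta e^{-\sqrt n\delta})=O(\sqrt n)$.

**The rejection probability.** Let $\tau(x)$ be the least power of two $t$ with $N_{2t}(x)>1/8$, or $\infty$ if there is none. Since $N_1(x)\le1/64$, we have $N_t(x)\le1/8$ for all powers of two $t\le\tau(x)$. Assign each violated edge to an endpoint with the smaller value of $\tau$, breaking ties arbitrarily.

Suppose that a trial with parameter $d$ picks an $x$ with $\deg(x)\ge d$. Let $t$ be the largest power of two not exceeding $\min(\tau(x),n/d)$. The trial calls $\mathrm{Search}(x,t,d)$ with probability at least $1/64$. Each edge $\{x,y\}$ assigned to $x$ has $\tau(y)\ge\tau(x)\ge t$, so Lemma 8 applies. Hence the trial rejects with probability $\Omega(\Pr_x[\deg(x)\ge d])$.

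By Theorem 5,
$$\sum_{d}\sqrt d\,\Pr_x[\deg(x)\ge d]\ \ge\ \mathrm E_x\sqrt{\deg(x)/2}\ =\ \Omega(\epsilon_{\rm M}(f)).$$
The trials are independent, so Algorithm 1 rejects with probability at least $1-e^{-\Omega(\epsilon_{\rm M}(f))}=\Omega(\epsilon_{\rm M}(f))$. ∎

### 3.1. Proof of Lemma 7

Let $P$ be the transition operator of one step. Then $P\chi_S=(1-|S|/(32n))\chi_S$ and $2N_t(x)=|F(x)-P^tF(x)|$. By Parseval,
$$\mathrm E\,N_t^2\le\frac14\sum_S\hat F(S)^2\min(1,t|S|/n)^2.$$
For $S\neq\emptyset$, split the sum $\sum_t(n/t)\min(1,t|S|/n)^2$ at $t=n/|S|$. Each part is a geometric series of sum at most $2|S|$. The lemma follows. ∎

### 3.2. Proof of Lemma 8

Fix $x$ and $t$, query $f(x)$, and let $V=\{i:x_i\ne f(x)\}$. Every violated edge at $x$ has its direction in $V$.

Describe a walk from $x$ by its steps $\omega_1,\dots,\omega_t\in\{0\}\cup[n]$, where $0$ means doing nothing. Let $G$ indicate that the value at its end differs from $f(x)$. Let $u_k=\omega_k$ if $\omega_k\in V$, and $u_k=*$ otherwise. For $B\subseteq[t]$ and $i\in V\cup\{*\}$, define
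$$\Delta(B)=\mathrm E[G\mid(u_k)_{k\in B}]-\mathrm E\,G,\qquad \alpha(i)=\mathrm E[G\mid u_1=i]-\mathrm E\,G .$$
Fact 6 applies to $\phi=\mathrm E[G\mid u_1,\dots,u_t]$, with $\phi_B=\Delta(B)$ and $\phi_{\{k\}}=\alpha(u_k)$. Put
$$h_\gamma=\frac tn\,\big|\{i\in V:\alpha(i)\ge\gamma\}\big| .$$

Conditioning on an event of probability at least $63/64$ changes any probability by at most $1/64$. Thus $|\alpha(*)|\le1/64$, and $|N_{t-1}(y)-N_t(y)|\le1/64$ for all $y$.

Given $(u_k)_{k\in B}$, we can sample walks from the conditional distribution, so we can estimate $\Delta(B)$ by averaging. The following procedure takes $\gamma\in\{1/2,1/16\}$.

**Procedure Probe$(\gamma)$.**

1. Let $\ell=\max(1,2^{-12}t)$. Draw $u_1,\dots,u_\ell$ and set $B=[\ell]$.
2. In round $j=1,\dots,\log\ell$, split the interval $B$ into halves. Using $O(j)$ queries, estimate $\Delta$ on both halves to within $\gamma/8$, with total error probability at most $8^{-j}$. Replace $B$ by the first half whose estimate is at least $\gamma/2$. If there is none, stop.
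3. Now $B=\{k\}$. If $u_k=i\in V$, take a fresh $(t-1)$-step walk from $x$ to a point $z$, and examine the edge $\{z,z^i\}$.

Let $\Lambda=\log^2(2t)$. A probe always makes $O(\Lambda)$ queries.

**Lemma 9.** *There is an absolute constant $c>0$ such that:*

1. *Probe$(\gamma)$ finds a violated edge with probability at least $c\,h_\gamma$.*
2. *Probe$(1/2)$ makes $O(1+\Lambda h_{1/16})$ queries in expectation.*

**Proof.** *Item 1.* Fix $k\in[\ell]$ and $i\in V$ with $\alpha(i)\ge\gamma$, and condition on $u_k=i$. For $1\le j\le\log\ell$, let $B_j$ be the dyadic interval of length $\ell2^{-j}$ that contains $k$, and let $B_j'$ be its sibling.

The variable $\Delta(B_j')$ is independent of $u_k$. It has mean $0$ and, by Fact 6, variance at most $2^{-14-j}$. The variable $\Delta(B_j)$ has conditional mean $\alpha(i)$. Applying Fact 6 to the other $t-1$ variables bounds its conditional variance by $2^{-14-j}$ as well. By Chebyshev's inequality, each deviates from its mean by more than $1/64\le\gamma/4$ with probability at most $2^{-j}/4$.

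So with probability at least $1/2$, we have $\Delta(B_j)\ge3\gamma/4$ and $\Delta(B_j')\le\gamma/4$ for all $j$. Given this, all estimates are accurate with probability at least $6/7$, and then the probe reaches $B=\{k\}$.

In Step 3,
$$\Pr[f(z^i)\ne f(x)]=\mathrm E\,G+\alpha(i),\qquad \Pr[f(z)\ne f(x)]\le\mathrm E\,G+\tfrac1{64},\qquad\Pr[z_i\ne x_i]\le\tfrac1{64},$$
where the last bound uses $t\le n$. Hence, with probability at least $\gamma-1/32\ge1/32$, we have $f(z)=f(x)\ne f(z^i)$ and $z_i=x_i$. In that case $z_i\ne f(z)$, so the edge $\{z,z^i\}$ is violated.

The events "the probe reaches $\{k\}$ and $u_k=i$" are disjoint. Also $\Pr[u_k=i]=1/(64n)$ and $\ell\ge2^{-12}t$. Summing over $k$ and $i$ proves the item.

*Item 2.* The probability that some $k\le\ell$ has $\alpha(u_k)\ge1/16$ is at most $h_{1/16}$. This case contributes $O(\Lambda h_{1/16})$ to the expected cost.

Otherwise, passing round $j$ with accurate estimates requires one of the $2^j$ dyadic intervals $B$ of length $\ell2^{-j}$ to satisfy
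$$\Delta(B)\ge3/16\quad\text{and}\quad\alpha(u_k)<1/16\ \text{ for all }k\in B.\tag{3}$$
We claim that (3) has probability $O(4^{-j})$. Let $A=\sum_{k\in B}\alpha(u_k)$. By Fact 6, $\Pr[\Delta(B)-A\ge1/16]=O(4^{-j})$.

It remains to treat the case that $A\ge1/8$ and all its terms are below $1/16$. Then the first partial sum to reach $1/32$ is less than $3/32$, so the later terms add up to more than $1/32$. The terms are independent and centered, with total variance at most $2^{-j}$. By Kolmogorov's maximal inequality, some partial sum reaches $1/32$ with probability $O(2^{-j})$. Given the first time this happens, the later terms add up to more than $1/32$ with probability $O(2^{-j})$. This proves the claim.

Thus the probability that all $\alpha(u_k)<1/16$ and round $j$ is passed is at most $8^{-j}+2^j\cdot O(4^{-j})=O(2^{-j})$. The next round costs $O(j)$, and $\sum_j j2^{-j}$ converges. ∎

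**Procedure Search$(x,t,d)$.** Let $m=\lceil n/(td)\rceil$, and let $C$ be a large absolute constant.

1. Run Probe$(1/16)$ independently $\Lambda$ times.
2. Run Probe$(1/2)$ independently $m$ times, abandoning this step after $Cm$ queries.

The cost is $O(m+\Lambda^2)$, as Lemma 8 requires. Under the hypothesis of that lemma, each of the $d$ violated edges $\{x,x^i\}$ has $i\in V$ and
$$\alpha(i)=1-N_{t-1}(x^i)-N_t(x)\ge1-\tfrac18-\tfrac1{64}-\tfrac18>\tfrac12 .$$
Hence $h_{1/2}\ge td/n\ge1/m$.

If $h_{1/16}\ge1/\Lambda$, then Step 1 succeeds with probability at least $1-e^{-c}$. Otherwise, consider Step 2 without the cutoff. By Lemma 9 it succeeds with probability at least $1-e^{-c}$ and has expected cost $O(m)$. By Markov's inequality, for large $C$ the cutoff loses at most half of this probability. Lemma 8 follows. ∎

## 4. Proofs of Theorems 1 and 3

Theorem 1 is the case $b=1$ of Theorem 3. For $f:\{0,1\}^n\to\{0,\dots,b\}$ and $j\in[b]$, let $f_j$ be the indicator of $f\ge j$. If $f$ is monotone, so is every $f_j$. Moreover, $\epsilon_{\rm M}(f)\le\sum_j\epsilon_{\rm M}(f_j)$ [11, Lemma 15]. Indeed, $f=\sum_jf_j$, and a sum of monotone functions is monotone.

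Run Algorithm 1 on $f_j$ for a uniform $j$. If $\epsilon_{\rm M}(f)>\epsilon$, this rejects with probability $\Omega(\epsilon/b)$ by Theorem 2. So $O(b/\epsilon)$ independent repetitions reject with probability at least $5/6$. Their expected cost is at most some $M=O(b\sqrt n/\epsilon)$. The tester performs these repetitions, but stops and accepts if it is about to exceed $6M$ queries. This lowers the rejection probability by at most $1/6$. ∎

## 5. Proof of Theorem 4

We construct hard instances at one distance, and then pad them to reach the smaller distances. Throughout, $\eta$ is fixed and $n$ is large.

**Proposition 10.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $g=n^{\eta/2}$ and $1\le b\le2n^{1/2-\eta}$. There are distributions $\mathcal Y$ and $\mathcal N$ on functions $\{0,1\}^n\to\{0,\dots,b\}$ such that:*

1. *Functions drawn from $\mathcal Y$ are monotone.*
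2. *A function $f$ drawn from $\mathcal N$ has $\epsilon_{\rm M}(f)\ge c_0/g$ with probability at least $c_0$.*
3. *For every fixed $\theta\in(0,1)$ there is $q=\Omega_{\eta,\theta}(bg\sqrt n)$ such that no algorithm with $q$ queries distinguishes $\mathcal Y$ from $\mathcal N$ with advantage more than $2\theta$.*

We first deduce the theorem. Apply the proposition in dimension $m=\lfloor n/2\rfloor$, so that $g=m^{\eta/2}$, with $\theta=c_0/15$. Let $\ell$ be the largest integer with $2^\ell<c_0/(4g\epsilon)$, and let $k=\lfloor2^\ell/6\rfloor$. The assumptions on $\epsilon$ give $\ell\to\infty$ and $\ell\le\sqrt n/2$. Also $k=\Omega(1/(g\epsilon))$.

Choose $k$ independent uniform $\ell$-subsets $R_1,\dots,R_k$ of $[n-m]$. Say that $z\in\{0,1\}^{n-m}$ *satisfies* $R_i$ if it equals $1$ on $R_i$. Given functions $f_1,\dots,f_k$ on $\{0,1\}^m$, define
$$f(z,x)=\begin{cases}0&\text{if $z$ satisfies no set,}\\ f_i(x)&\text{if $z$ satisfies only }R_i,\\ b&\text{if $z$ satisfies at least two sets.}\end{cases}$$
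If all the $f_i$ are monotone, so is $f$. Let $\mu_i$ be the fraction of $z$ that satisfy only $R_i$. Then $\epsilon_{\rm M}(f)\ge\mu_i\,\epsilon_{\rm M}(f_i)$.

For $j\ne i$,
$$\mathrm E\,2^{|R_i\cap R_j|}=\sum_{R\subseteq R_i}\Pr[R\subseteq R_j]\le\Big(1+\frac{\ell}{n-m}\Big)^\ell\le e .$$
A union bound gives $\mathrm E[2^\ell\mu_i]\ge1-ek2^{-\ell}\ge1/2$. Since $2^\ell\mu_i\le1$, we get $\Pr[\mu_i\ge2^{-\ell}/4]\ge1/3$.

Take any tester, reduce its error to $\theta$ by a constant number of repetitions, and let $M$ be the resulting number of queries. Given a function drawn from $\mathcal Y$ or $\mathcal N$, use it as $f_i$ for a uniform $i$, and draw the other $f_j$ independently from $\mathcal Y$. Simulate the tester on $f$. Answer "$\mathcal N$" if it rejects or attempts more than $q$ queries to $f_i$.

Under $\mathcal Y$, the index $i$ is independent of the sets and of $f_1,\dots,f_k$. So $f_i$ gets at most $M/k$ queries in expectation, and we answer "$\mathcal N$" with probability at most $\theta+M/(kq)$. Under $\mathcal N$, we have $\epsilon_{\rm M}(f)>\epsilon$ with probability at least $c_0/3=5\theta$, so we answer "$\mathcal N$" with probability at least $4\theta$. Item 3 gives
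$$M\ge\theta kq=\Omega_\eta(b\sqrt n/\epsilon).$$
This proves Theorem 4. The rest of the section proves Proposition 10.

### 5.1. The two distributions

Set
$$W=\lceil\sqrt n/b\rceil,\qquad p=g/W,\qquad\sigma=g^{1/8},\qquad\zeta=p(e^{1/g}-1).$$
Then $W\to\infty$, $p=o(1)$, $pn\ge bg\sqrt n/2$ and $\zeta W\le2$. Let $n_j=\lfloor n/2\rfloor-(b-j)W$ for $0\le j\le b$. For $j\in[b]$, *slab $j$* consists of the points with $n_{j-1}<|x|\le n_j$.

**Forms.** A *form* is a function $L(x)=w+\sum_ia_ix_i$ with $w\in\mathbb R$ and $a\in\mathbb Z_{\ge0}^n$. Let $\pi_x$ be the distribution under which the $a_i$ are independent Poisson variables with means $pe^{x_i/g}$. For each slab $j$, independently, draw a Poisson process of forms with intensity
$$e^{-\zeta n_j}\cdot g^{-1}e^{-w/g}\,dw\cdot\pi_{0^n}(a).$$
For any fixed $x$, substituting $v=L(x)$ turns this intensity into
$$e^{\zeta(|x|-n_j)}\cdot g^{-1}e^{-v/g}\,dv\cdot\pi_x(a).\tag{4}$$
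If $x$ is in slab $j$, the first factor lies in $[e^{-2},1]$. A form of slab $j$ is *active* at such an $x$ if $L(x)\ge0$. By (4), the number of forms active at $x$ is Poisson with mean at most $1$.

**Antichains.** For a nonnegative vector $\lambda$, write $D_\lambda(x,y)=\sum_i\lambda_i|x_i-y_i|$. The *pattern* of $x$ with respect to a form $L=(w,a)$ is the restriction of $x$ to the support of $a$. Both $L$ and $D_a$ depend only on patterns.

Give each form an independent centered Gaussian field $\Phi$ on its patterns, with covariance $\sigma^2\exp(-D_a(y,y')/\sqrt g)$. This kernel is a tensor product of positive definite $2\times2$ matrices, so the field exists. Call a pattern $y$ a *candidate* if
$$L(y)\ge g\quad\text{and}\quad L(y)+\Phi(y)\in[2g,\,2g+\tfrac12).$$
Let $\mathcal A_L$ be the antichain of minimal candidates.

**The functions.** Let $f(x)=0$ if $|x|\le n_0$, and $f(x)=b$ if $|x|>n_b$. In slab $j$, let $f(x)=j-1+\xi(x)$, where the bit $\xi(x)$ is defined as follows.

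- If no form is active at $x$, then $\xi(x)=0$. If at least two are active, then $\xi(x)=1$.
- Suppose that only $L$ is active, and let $y$ be the pattern of $x$. If $y\notin\mathcal A_L$, then $\xi(x)=1$ exactly when $y$ lies above a member of $\mathcal A_L$. If $y\in\mathcal A_L$, we say that $x$ is in the *cell* $(L,y)$, and $\xi(x)$ is a label of that cell.

Under $\mathcal Y$, each cell has one label. Under $\mathcal N$, we choose a uniform $s\in[n]$, each cell has two labels, and $x_s$ determines which is used. All labels are independent uniform bits.

**Proof of Item 1.** It suffices to consider $x\prec x'$ in the same slab with $\xi(x)=1$. Every form active at $x$ is active at $x'$. If two forms are active at $x'$, we are done. Otherwise the same single form $L$ is active at both points. If their patterns agree, then $\xi(x')=\xi(x)$. If not, the pattern of $x'$ lies strictly above a member of $\mathcal A_L$, so $\xi(x')=1$. ∎

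### 5.2. Distance from monotonicity

Call $x$ *good* if it is in a cell $(L,y)$, it is not in the lowest layer of its slab, and at least $pn/4$ coordinates have $x_i=0<a_i$. Let $Z$ be the fraction of points $x$ in the cube such that

- $x$ is good, $x_s=1$ and $a_s=0$, and
- its cell has label $1$ for $x_s=0$ and label $0$ for $x_s=1$.

For such an $x$, the point $x^s$ is in the same cell, and the edge $\{x^s,x\}$ is violated. These edges are disjoint, so $\epsilon_{\rm M}(f)\ge Z$. We show that $\mathrm EZ=\Omega(1/g)$ and that $Z\le4/g$ always. Together these imply Item 2.

**The expectation.** A constant fraction of the cube lies in the slabs. At least half of these points are outside the lowest layers, since the lowest layer of a slab is its smallest. Each such point has at least $n/3$ ones. Fix such an $x$, and fix $s$ with $x_s=1$.

Draw $a$ from $\pi_x$, then draw $\Phi$, and let $y$ be the pattern of $x$. With probability $1-o(1)$, all of the following hold:

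- $a_s=0$, and at least $pn/4$ coordinates have $x_i=0<a_i$;
- $|\Phi(y)|\le g$;
- $\Phi(y')-\Phi(y)\le D_a(y,y')/2$ for all patterns $y'\prec y$.

The first holds because $p\to0$, $pn\to\infty$ and $x$ has at least $n/2$ zeros. The second holds because $\sigma=o(g)$. For the third, there are at most $(n+1)^r$ patterns at distance $r$ from $y$. For each of them the increment has variance at most $2rg^{-1/4}$, so it exceeds $r/2$ with probability at most $\exp(-rg^{1/4}/16)$. The sum over $r\ge1$ is $o(1)$.

Suppose that these conditions hold and that $L(x)\in[2g-\Phi(y),\,2g-\Phi(y)+\frac12)$. Then $y$ is a candidate. Every $y'\prec y$ has $L(y')+\Phi(y')<2g$, so $y\in\mathcal A_L$. The interval has length $1/2$ and lies in $[g,4g]$. By (4), such forms, with their fields, have total intensity $\Omega(1/g)$.

No other form is active at $x$ with probability at least $1/e$, and the labels are as required with probability $1/4$. The first formula in (2) now gives $\mathrm EZ=\Omega(1/g)$.

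**The upper bound on $Z$.** Setting all labels to $0$ gives a monotone function. At a good point of slab $j$ it equals $j-1$, and it is at least $j$ at $pn/4$ or more upper neighbors of that point. By (1), each of its $b$ threshold functions changes value on at most $\sqrt n\,2^{n-1}$ edges. So the fraction of good points is at most $2b\sqrt n/(pn)\le4/g$. ∎

### 5.3. Indistinguishability

A set $Q$ of points *exposes* a coordinate if two points of $Q$ lie in the same cell and differ in that coordinate. Let $X(Q)$ be the number of exposed coordinates. It depends only on the forms and their fields.

**Lemma 11.** *Let $K=4+48/\eta$ and $1\le q\le n$. For every fixed set $Q$ of at most $q$ points,*
$$\Pr[X(Q)\ge\theta n]\le2^{-2q}+2^{Kq}e^{-\theta pn/8}.$$

To derive Item 3, take $q=\lfloor\theta pn/(8K+16)\rfloor$. It suffices to consider deterministic algorithms. Each point has at most two possible values, so the decision tree has at most $2^q$ leaves. By Lemma 11, except with probability $2^{1-q}\le\theta$, the queries leading to each leaf expose fewer than $\theta n$ coordinates.

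Under $\mathcal Y$, draw an independent uniform $s$ as well. The leaf reached then exposes $s$ with probability at most $2\theta$. Given the forms, the fields and $s$, a leaf that does not expose $s$ has the same probability under $\mathcal Y$ and $\mathcal N$, because its queries read one uniform label from each cell they meet. So the advantage is at most $2\theta$, and Item 3 follows.

The proof of Lemma 11 rests on two lemmas about a single form. In both, the $a_i$ are independent Poisson variables with means at least $p$.

**Lemma 12.** *For a fixed set $P$ of points, let $Y(P,a)$ count the coordinates in which some two points of $P$ with the same pattern differ. Then $\mathrm E\,e^{pY(P,a)/4}\le2^{|P|}$.*

**Proof.** Reveal $a_1,\dots,a_n$ in order. Maintain the partition of $P$ by the values on the support coordinates found so far. Call $i$ *live* if, just before $a_i$ is revealed, some class is not constant in coordinate $i$.

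Every coordinate counted by $Y$ is live. A live coordinate with $a_i>0$ splits a class, which happens at most $|P|$ times. Hence
$$\prod_{i\text{ live}}e^{p/4}\,2^{-\mathbf 1[a_i>0]}\ \ge\ e^{pY(P,a)/4}\,2^{-|P|}.$$
Since $\Pr[a_i>0]\ge p/2$, each factor has conditional expectation at most $e^{p/4}(1-p/4)\le1$. So the product has expectation at most $1$. ∎

Fix sets of points $\emptyset\neq T\subseteq S$ with $|S|\le n$. Say that $a$ *selects* $P\subseteq S$ if $\min_{z\in T}D_a(x,z)$ is at most $g/5$ for all $x\in P$, and is greater than $g$ for all $x\in S\setminus P$.

**Lemma 13.** $\displaystyle\sum_{P\subseteq S}\sqrt{\Pr[a\text{ selects }P]}\le2$.

**Proof.** A *script* is a partial function $\Gamma$ from $S$ to $T$. Let $|\Gamma|$ be the size of its domain. A script determines a set $P_\Gamma$ and a vector $\lambda$, without reference to $a$, as follows.

Start with $\lambda=\lambda^0$, the vector of means of $a$, and scan $S$ in a fixed order. At $x$, predict "in" if $\min_{z\in T}D_\lambda(x,z)\le g/2$, and predict "out" otherwise.

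- If $\Gamma(x)$ is undefined, decide whether $x\in P_\Gamma$ according to the prediction.
- Otherwise, decide against the prediction, and update $\lambda$ on the coordinates where $x$ and $\Gamma(x)$ differ. Double these entries if the prediction was "in", and halve them if it was "out".

With the final $\lambda$, the likelihood ratio
$$R_\Gamma(a)=\prod_i(\lambda_i/\lambda_i^0)^{a_i}\,e^{\lambda_i^0-\lambda_i}$$
has expectation $1$. So $\Pr[R_\Gamma(a)\ge e^{|\Gamma|g/10}]\le e^{-|\Gamma|g/10}$.

Suppose that $a$ selects $P$. We build a script with $P_\Gamma=P$ by correcting exactly the wrong predictions.

- If "in" is wrong, choose $z=\Gamma(x)$ with $D_\lambda(x,z)\le g/2$. Here $D_a(x,z)>g$. Doubling raises the natural logarithm of the ratio by $D_a(x,z)\ln2-D_\lambda(x,z)\ge g/10$.
- If "out" is wrong, choose $z=\Gamma(x)$ with $D_a(x,z)\le g/5$. Here $D_\lambda(x,z)>g/2$. Halving raises it by $D_\lambda(x,z)/2-D_a(x,z)\ln2\ge g/10$.

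This script has $R_\Gamma(a)\ge e^{|\Gamma|g/10}$. Therefore $\Pr[a\text{ selects }P]\le\sum_{\Gamma:P_\Gamma=P}e^{-|\Gamma|g/10}$. Taking square roots and summing over $P$ gives at most
$$\sum_\Gamma e^{-|\Gamma|g/20}\le(1+ne^{-g/20})^n\le2.\qquad∎$$

**Proof of Lemma 11.** A *hit* is a point of $Q$ that lies in a cell. Its form is the form of that cell. Scan the hits in a fixed order. Call a hit a *leader* unless an earlier leader has the same form and is within $D_a$-distance $g/5$ of it. Let $\mathcal E$ be the event that there are fewer than $r=\lceil3q/\log\sigma\rceil$ leaders.

**Claim 11.1.** $\Pr[\mathcal E]\ge1-2^{-2q}$.

*Proof.* Condition on the forms, but not on their fields. Consider $r$ points of $Q$, each with exactly one active form, such that any two with the same form are more than $g/5$ apart. The field values at their patterns form a Gaussian vector. Its variances are $\sigma^2$, and its correlations lie between $0$ and $e^{-\sqrt g/5}\le1/(2n)$.

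All eigenvalues of the covariance matrix are thus at least $\sigma^2/2$, so the density is at most $\sigma^{-r}$. For all $r$ patterns to be candidates, the vector must fall in a fixed box of volume less than $1$. If $\mathcal E$ fails, this happens for one of at most $2^q$ sets of $r$ points. That has probability at most $2^q\sigma^{-r}\le2^{-2q}$. ∎

**Claim 11.2.** $\mathrm E\big[\mathbf 1_{\mathcal E}\,e^{pX(Q)/8}\big]\le2^{Kq}$.

*Proof.* The *skeleton* records the set of hits, the set of leaders, and the partition of the leaders by form. It does not record how the other hits are divided among the forms. On $\mathcal E$ there are at most $3q/\log\sigma=48q/(\eta\log n)$ leaders. Their partition is specified by naming, for each leader, the first leader in its class. So at most $2^{2q+48q/\eta}$ skeletons are possible on $\mathcal E$.

Fix one of them, with classes $T_1,\dots,T_h$. Let $S_i$ be the set of hits in the slab of $T_i$, and fix $z_i\in T_i$. For a form $L=(w,a)$ of that slab, put
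$$\psi_i(L)=\mathbf 1[L(z_i)\ge0]\sum_{P\subseteq S_i}\mathbf 1[a\text{ selects }P]\;2^{-|P|/2}\,e^{pY(P,a)/8},$$
where selection refers to the pair $T_i\subseteq S_i$. Let $\psi_i$ vanish on forms of other slabs, and let $\nu$ be the intensity of all the forms together. By (4), Cauchy–Schwarz, and Lemmas 12 and 13 with $a\sim\pi_{z_i}$,
$$\int\psi_i\,d\nu\le\sum_{P\subseteq S_i}\sqrt{\Pr[a\text{ selects }P]}\cdot\sqrt{2^{-|P|}\,\mathrm E\,e^{pY(P,a)/4}}\le2.$$

Now suppose that this skeleton occurs. Let $L_i$ be the form of $T_i$, let $a^{(i)}$ be its coefficient vector, and let $P_i$ be its set of hits. We check that $a^{(i)}$ selects $P_i$. Each point of $P_i$ is within distance $g/5$ of $T_i$, by the definition of leaders. For $x\in S_i\setminus P_i$ and $z\in T_i$, we have $L_i(x)<0$ and $L_i(z)\ge g$, so $D_{a^{(i)}}(x,z)>g$.

Since $X(Q)\le\sum_iY(P_i,a^{(i)})$ and $\sum_i|P_i|\le q$, it follows that
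$$e^{pX(Q)/8}\le2^{q/2}\prod_i\psi_i(L_i).$$
The forms $L_i$ are distinct. By the second formula in (2), this skeleton contributes at most $2^{q/2}2^h\le2^{2q}$ to the expectation. Summing over skeletons proves the claim. ∎

The two claims and Markov's inequality give Lemma 11. This completes the proof of Proposition 10. ∎
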